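# Minimum Mutual Information and Non-Gaussianity from Ranks: The Null Distribution and a Sharp Threshold for the Moment Order

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pires and Perdigão proposed a Chi-Squared law for the increment of Minimum Mutual Information (MinMI) between nested sets of cross constraints, estimated from $N$ Gaussianized ranks. We locate the range of validity of that law for their non-Gaussianity test, where marginals are preset to standard Gaussians and all cross monomials up to an even order $j\ge4$ are constrained. The data are *iid* with a Gaussian copula of nonsingular correlation matrix $\Sigma$, in any fixed dimension, and $j$ may depend on $N$. The threshold is $j=\alpha\log N$, where $\alpha\le1/2$ is an explicit function of the largest diagonal entry of $\Sigma^{-1}$. If $\limsup j/\log N<\alpha$, the statistic asymptotically follows an explicit weighted Chi-Squared law, and the unweighted law holds exactly when $\Sigma=I$ or $j\to\infty$. If $\liminf j/\log N>\alpha$, the statistic divided by its degrees of freedom diverges, so a true null hypothesis is rejected with probability tending to one. The critical case is left open. Under moment and non-degeneracy conditions, we also obtain the weighted law for general null distributions and slowly growing sets of smooth constraints.

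**Keywords:** mutual information; non-Gaussianity; maximum entropy; rank statistics; Hermite polynomials; morphism

**MSC Codes:** 62B10, 62G20, 94A17

## 1. Introduction

### 1.1. The State of the Art

Mutual Information (MI), which goes back to Shannon [1], measures the divergence of a joint distribution from the product of its marginals. When only the marginals and some cross expectations are known, the smallest compatible MI is called the MinMI [2,3]. Pires and Perdigão [4] (PP13 hereafter) studied its estimation after a morphism that replaces each observation by a fixed quantile. They make three linked assertions:

- The Hessian of the MinMI is the inverse of a residual covariance matrix (their Theorem 1).
- That matrix, divided by $N$, is also the asymptotic covariance of the estimated cross expectations (their Theorem 2).
- Consequently, under the null hypothesis, $2N$ times a MinMI increment is asymptotically Chi-Squared (their Equations 37 and 48).

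Their constraint sets are fixed, although their simulations show that the necessary sample size rises quickly with the moment order.

Existence of the minimizing distributions is treated by Sei and Yano [5]. The variance of the residual from additive functions is the efficiency bound when marginals are known [6]. Duan, Lyu and Powell [7] show that it also governs bounded linear statistics of Gibbs permutations, using a second-order expansion of entropic optimal transport.

Ranks of *iid* data behave differently. Their influence function was found by Ruymgaart, Shorack and van Zwet [8]. Later versions appear in [9] and in [10], which also treats penalized estimators with a diverging number of parameters. For a Gaussian pair of correlation $\rho$, the normal scores correlation has asymptotic variance $(1-\rho^2)^2$ [11], whereas PP13 gives $(1-\rho^2)^2/(1+\rho^2)$. The second assertion therefore needs correcting under dependence. In agreement with this, Chen and Fan [12] obtain weighted Chi-Squared limits for pseudo-likelihood ratios in fixed copula models. Amengual and Sentana [13] test the Gaussian copula through third and fourth moments.

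For growing models, Portnoy [14] gives sufficient conditions for likelihood asymptotics in exponential families. Basse-O'Connor and Kramer-Bang [15] show that the error in the normal approximation of univariate Hermite moments depends exponentially on their number. Neither work involves ranks or imposed marginals. We know of no earlier result on the null distribution of the MinMI with a growing moment order.

### 1.2. The Rationale of the Paper

Our main result, Theorem 4, concerns the non-Gaussianity test of even order $j$ under a nonsingular Gaussian copula, with preset Gaussian marginals. It gives the null distribution below the threshold $j=\alpha\log N$, identifies the constant $\alpha$, and proves that the test fails whenever $\liminf j/\log N>\alpha$.

Section 2 gives a quadratic expansion of the MinMI for unbounded, growing constraint sets. Section 3 bounds the error of the classical rank linearization, uniformly in the constraint. Section 4 combines them into a null law for general constraints under a moment condition (Theorem 3). It then treats polynomials up to the threshold, where we use a one-sided comparison with a radial Hermite polynomial in place of that condition. Section 5 proves the failure for under-sampled data. Its cause is the bias of the quantile table, which is negligible at fixed order. Section 6 concludes, and two proofs are placed in Appendix 1.

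## 2. Minimum Mutual Information and Its Estimator

### 2.1. Imposing the Marginals

Fix $d\ge2$. Let $\gamma$ be the standard Gaussian law, with density $\phi$ and distribution function $\Phi$. Let $\mathcal Q$ be the set of absolutely continuous laws on $\mathbb R^d$ whose marginals all equal $\gamma$. Ranks are invariant under increasing transformations, so we take the sample $X_1,\dots,X_N$ to be *iid* from a fixed $P\in\mathcal Q$, and we suppose that $c=dP/d\gamma^d>0$. If $R_{la}$ is the rank of $X_{la}$ in coordinate $a$, the Gaussian morphism and the sample expectation are

$$Y_{la}=\Phi^{-1}\Big(\frac{R_{la}}{N+1}\Big),\qquad E_NT=\frac1N\sum_{l=1}^NT(Y_l).$$

For functions on $\mathbb R^d$, the symbols $E$, $\langle\cdot,\cdot\rangle$, $\|\cdot\|_p$ and $\|\cdot\|=\|\cdot\|_2$ refer to $P$. We put $\|g\|_{p,*}=\sup_{Q\in\mathcal Q}\|g\|_{L^p(Q)}$. The Kolmogorov distance is $d_K$, and *whp* means with probability tending to one. Positive constants $C,\delta$ may change from line to line.

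Let $\mathcal T$ be a finite-dimensional space of $C^2$ functions with $\|T\|_{2,*}<\infty$, containing no nonzero additive function $\sum_ag_a(x_a)$. It may depend on $N$. With $D$ the Kullback–Leibler divergence and $\inf\emptyset=\infty$, the estimated MinMI is

$$I_N(\mathcal T)=\inf\{D(Q\|\gamma^d):Q\in\mathcal Q,\ E_QT=E_NT\text{ for all }T\in\mathcal T\}.\tag{1}$$

We call the laws $Q$ in (1) *feasible*. For $\mathcal T'\subsetneq\mathcal T$ the test statistic is $S_N=2N[I_N(\mathcal T)-I_N(\mathcal T')]$, read as $\infty$ when $I_N(\mathcal T)=\infty$.

We use the following non-degeneracy condition.

**(A)** For some $\theta>0$, one has $\sup_{Q\in\mathcal Q}E_Qc^{-\theta}<\infty$, and $\operatorname{var}_P\sum_ag_a(x_a)\ge\theta\sum_a\operatorname{var}_\gamma g_a$ for all $g_a\in L^2(\gamma)$.

Under (A), additive functions with square-integrable components form a closed subspace of $L^2(P)$. Write $T^\perp$ for the residual of $T$ from that subspace, and set $\mathcal H=\{T^\perp:T\in\mathcal T\}$. Define $z(Q),Z\in\mathcal H$ and $J_{\mathcal H}$ by

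$$\langle z(Q),T^\perp\rangle=E_QT^\perp,\qquad\langle Z,T^\perp\rangle=\sqrt N(E_NT-ET),$$

$$J_{\mathcal H}(z)=\inf\{D(Q\|P):Q\in\mathcal Q,\ z(Q)=z\}.$$

Since $E_QT^\perp=E_QT-ET$, a law $Q\in\mathcal Q$ is feasible exactly when $z(Q)=Z/\sqrt N$.

The null hypothesis $H_0$ states that $\log c=T_0+\sum_ag_a(x_a)$ with $T_0\in\mathcal T'$ and $g_a\in L^1(\gamma)$. Under $H_0$, the difference $D(Q\|\gamma^d)-D(Q\|P)=E_Q\log c$ is the same for all laws feasible for $\mathcal T'$. Hence, whenever $I_N(\mathcal T')$ is finite,

$$S_N=2NJ_{\mathcal H}(Z/\sqrt N)-2NJ_{\mathcal H'}(\Pi'Z/\sqrt N),\tag{2}$$

where $\Pi'$ projects onto the space $\mathcal H'$ associated with $\mathcal T'$.

Our lower bounds all come from the entropy inequality, valid for $F$ bounded above and integrable under $P$ and $Q$:

$$D(Q\|P)\ge E_QF-EF-E(e^F-1-F).\tag{3}$$

### 2.2. A Theorem about the Quadratic Expansion

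A sequence of functions $K$ satisfies **(M)** if $\|K\|_p=O(N^{1/2-1/p-\varepsilon})$ for some $p>2$ and $\varepsilon>0$. It satisfies **(M\*)** if the same holds for $\|K\|_{p,*}$. Let $K_0(x)=\sup\{|f(x)|:f\in\mathcal H,\ \|f\|\le1\}$.

**Theorem 1:** Assume (A).

(a) If $K_0$ satisfies (M\*), there is $\delta>0$ such that, uniformly over $z\in\mathcal H$ with $\|z\|\le N^\delta$,

$$2NJ_{\mathcal H}(z/\sqrt N)=\|z\|^2+o(1).$$

(b) If $P$ is Gaussian, $K_0$ satisfies (M), and $\|K_0\|_{2,*}\le N^{O(1)}$, the same statement holds with $\le$ in place of equality.

The proof is in Appendix 1. It requires no exponential moments of the constraints.

## 3. Errors of the Estimated Cross Expectations

### 3.1. The Effect of Morphisms

For $T\in C^2$, put $K_T(x)=\sup_{|y-x|_\infty\le1}(|T|+|\nabla T|+|\nabla^2T|)(y)$. Fix $p>2$ and suppose that $\Lambda=N^{1/p-1/2}\|K_T\|_p$ is finite. On the Gaussian scale, the influence function of [8] is

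$$\psi_T=T-ET+\sum_aW_aT(x_a),\qquad W_aT(y)=\int E[\partial_aT\mid x_a=t]\,\big(1\{y\le t\}-\Phi(t)\big)\,dt.\tag{4}$$

The function $W_aT$ is centered and has derivative $-E[\partial_aT\mid x_a=\cdot\,]$. The Gaussian Poincaré inequality $\|g-\gamma(g)\|_{L^p(\gamma)}\le C_p\|g'\|_{L^p(\gamma)}$ [16] gives $\|\psi_T\|_p\le C\|K_T\|_p$. We now bound

$$\mathcal R_N(T)=\sqrt N(E_NT-ET)-N^{-1/2}\sum_l\psi_T(X_l).$$

Let $u(t)=\Phi(-|t|)$, so that $u(t)\le C\phi(t)/(1+|t|)$. Let $\mathcal E_N$ be the event that, for all $l,a$ and both signs,

$$\frac1{\log N}\le\frac{\Phi(\pm Y_{la})}{\Phi(\pm X_{la})}\le\log N,\qquad|\Phi(Y_{la})-\Phi(X_{la})|\le\log N\sqrt{u(X_{la})/N}.\tag{5}$$

This event holds *whp*. Indeed, write uniform order statistics as normalized partial sums of exponential variables. The strong law gives the first bound with $O_P(1)$ in place of $\log N$. The law of the iterated logarithm gives the second with $O_P(\sqrt{\log\log N})$ in place of $\log N$.

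Put $u_0=\log^3N/N$ and $\mathcal G=\{x:\min_au(x_a)\ge u_0\}$. On $\mathcal E_N$, for large $N$, every $|Y_{la}-X_{la}|$ is at most 1. If $u(X_{la})\ge u_0$, the second bound in (5) makes it $O(\log^{-1/2}N)$. Otherwise the first makes it $O(\log\log N/\sqrt{\log N})$. Since $u(X_{la})$ is uniform on $(0,1/2)$,

$$P(\mathcal G^c)\le2du_0,\qquad\|1_{\mathcal G}/(Nu(x_a))\|_r\le C_rN^{-1/r}\quad(r>1).\tag{6}$$

Consider $N^{-1/2}\sum_l[T(Y_l)-T(X_l)]$ on $\mathcal E_N$. By Hölder's inequality and (6), points outside $\mathcal G$ contribute at most $C\Lambda\log^3N$ in $L^1$. For $X_l\in\mathcal G$, Taylor's formula for $\Phi^{-1}$ and for $T$ gives

$$T(Y_l)-T(X_l)=\sum_a\frac1{N-1}\sum_{n\ne l}\kappa_a(X_l,X_n)+O\Big(K_T(X_l)\sum_a\frac{\log^2N}{Nu(X_{la})}\Big),$$

where $\kappa_a(x,y)=1_{\mathcal G}(x)\,\partial_aT(x)\,(1\{y_a\le x_a\}-\Phi(x_a))/\phi(x_a)$. By (6), these remainders contribute at most $C\Lambda\log^2N$ in $L^1$.

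The kernel $\kappa_a$ has mean zero in $y$. Its second moment is at most $CE[K_T^21_{\mathcal G}/u(x_a)]\le CN\Lambda^2$, by (6) with $r=p/(p-2)$. Hoeffding's decomposition therefore replaces $\sqrt N$ times its $U$-statistic by $N^{-1/2}\sum_n\int\kappa_a(x,X_n)\,dP(x)$, with $L^2$ error $C\Lambda$.

The last integral is $W_aT(X_{na})$ with $1_{\mathcal G}\partial_aT$ in place of $\partial_aT$. By the Poincaré inequality, removing the indicator costs at most $C\|K_T1_{\mathcal G^c}\|\le C\Lambda\log^{3/2}N$ in $L^2$. We have proved the following.

**Theorem 2:** The events $\mathcal E_N$ hold *whp*. For every $p>2$, all large $N$ and all $T\in C^2$ with $K_T\in L^p(P)$,

$$\mathbb E\,|\mathcal R_N(T)|1_{\mathcal E_N}\le C_{p,d}\,N^{1/p-1/2}\|K_T\|_p\log^3N.$$

### 3.2. Gaussian Approximation of the Error Vector

Define $BT^\perp=\psi_T-T^\perp$. This function is additive, hence orthogonal to $\mathcal H$. The covariance operator of the influence functions, acting on $\mathcal H$, is thus

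$$\Gamma=I+B^*B.\tag{7}$$

The term $B^*B$ is absent from Equation 27 of PP13. Let $Z_\Gamma\sim\mathcal N(0,\Gamma)$ and $K=K_0+\sup\{K_T:T\in\mathcal T,\ \|T^\perp\|\le1\}$.

**Lemma 1:** Assume (A), that $K$ satisfies (M), and that $\operatorname{tr}\Gamma=N^{o(1)}$.

(a) One has $\|Z\|\le N^{o(1)}$ *whp*. For deterministic orthogonal projectors $\Pi\ne0$, one has $d_K(\|\Pi Z\|^2+o_P(1),\|\Pi Z_\Gamma\|^2)\to0$.

(b) Suppose also that $\Gamma\le CI$. If $f_1,\dots,f_n$ are deterministic with $\|f_i\|\le1$, where $n\to\infty$ and $n=N^{o(1)}$, then $\max_i|\langle Z,f_i\rangle|\le\log n$ *whp*.

*Proof.* Define $\Psi$ by $\langle\Psi(x),T^\perp\rangle=\psi_T(x)$, and let $Z'=N^{-1/2}\sum_l\Psi(X_l)$. As $m=\dim\mathcal H\le\operatorname{tr}\Gamma$, Theorem 2 applied to an orthonormal basis gives $\|Z-Z'\|=O_P(N^{-\delta})$. Also $\mathbb E\|Z'\|^2=\operatorname{tr}\Gamma$.

Put $\Lambda=N^{1/p-1/2}\|K\|_p$. Let $h$ have second and third derivatives bounded by 1. Lindeberg's replacement argument and the inequality $\min(v^2,v^3)\le\Lambda v^2+\Lambda^{2-p}v^p$ give

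$$|\mathbb Eh(Z')-\mathbb Eh(Z_\Gamma)|\le C\big(\Lambda\operatorname{tr}\Gamma+m^{p/2}\Lambda^2+N^{-1/2}(\operatorname{tr}\Gamma)^{3/2}\big)=O(N^{-\delta}).$$

For (a), use smooth cut-offs of $\|\Pi z\|^2$ of fixed width $\eta$, at levels up to $\operatorname{tr}\Gamma\log N$. Their derivatives are $N^{o(1)}$, and higher levels are covered by Markov's inequality. Since $\Gamma\ge I$, the law of $\|\Pi Z_\Gamma\|^2$ gives mass at most $C\sqrt\eta$ to any interval of length $\eta$. Letting $\eta\to0$ proves (a). For (b), use cut-offs of $\langle z,f_i\rangle$, the Gaussian tail bound and a union bound. ∎

### 3.3. Polynomial Moments under Gaussian Distributions

Let $P=\mathcal N(0,\Sigma)$ with $\Sigma$ a nonsingular correlation matrix. Put

$$\Omega=\Sigma^{-1},\qquad\omega=\max_a\Omega_{aa},\qquad|x|_\Omega^2=x^T\Omega x.$$

Then $|x|_\infty\le|x|_\Omega$. Also $\omega\ge1$, with equality exactly when $\Sigma=I$. For $v\ge1$ define

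$$\alpha(v)=\sup_{0<w<1}\frac{1-2vw/(1+w)}{\log(1/w)}.\tag{8}$$

With $w=e^{-s}$ one finds $\alpha(1)=\sup_{s>0}\tanh(s/2)/s=1/2$. For $v>1$ the supremum is attained in the interior, so $0<\alpha(v)<1/2$.

Let $h_n$ be the orthonormal Hermite polynomials of $\gamma$. We use these classical facts [17,18]:

- They satisfy $th_n=\sqrt{n+1}\,h_{n+1}+\sqrt n\,h_{n-1}$ and $h_n'=\sqrt n\,h_{n-1}$. The zeros of $h_n$ lie in $[-2\sqrt n,2\sqrt n]$, and $|h_n(t)|\le e^{t^2/4}$.
- (Mehler) For $0<w<1$, $\sum_nw^nh_n(t)^2=(1-w^2)^{-1/2}e^{wt^2/(1+w)}$.
- (Plancherel–Rotach) If $t_n^2/n\to(1+w)^2/w$ with $0<w<1$, then $n^{-1}\log h_n(t_n)^2\to1+w+\log(1/w)$.

The Gram matrix of the functions $h_k(x_a)$ is the entrywise power $\Sigma^{\circ k}$. For $k\ge1$ it dominates $\lambda_{\min}(\Sigma)I$, by Schur's product theorem. Together with $|\log c|\le C(1+|x|^2)$, this gives (A).

Let $\mathcal P_j$ be the polynomials of degree at most $j$. Let $\mathcal T_j\subset\mathcal P_j$ be spanned by the monomials involving at least two variables. Taking residuals preserves each Wiener chaos of $P$, so $\mathcal H_j$ consists of the $f\in\mathcal P_j$ orthogonal to all additive functions. With $e_a$ the coordinate vectors, the constraint whose residual is $f$ is

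$$T=f-\sum_af(x_ae_a)+(d-1)f(0).\tag{9}$$

**Lemma 2:** If $\limsup j/\log N<\alpha(\omega)$, the envelope $K$ of $\mathcal T_j$ satisfies (M), and $\|K_0\|_{2,*}\le N^{O(1)}$. If $\limsup j/\log N<1/2$, then $\sup\{K_f:f\in\mathcal P_j,\|f\|\le1\}$ satisfies (M).

*Proof.* For $f\in\mathcal P_j$, Mehler's formula in whitened coordinates gives

$$f(x)^2\le C_w\|f\|^2w^{-j}e^{w|x|_\Omega^2/(1+w)}.$$

A small fixed $w$ yields the bound on $\|K_0\|_{2,*}$. Moreover $\|\partial_af\|\le C\sqrt j\|f\|$ and $|x_ae_a|_\Omega^2\le\omega|x|_\Omega^2$. By (9), the two envelopes are at most

$$Cjw^{-j/2}\exp\Big(\frac{vw}{2(1+w)}(|x|_\Omega+C)^2\Big),$$

with $v=\omega$ and $v=1$ respectively. Their $L^p$ norms are $O(jw^{-j/2})$ if $1/p>vw/(1+w)$. By (8), we can choose such $w$ and $p>2$ with $\log(1/w)\limsup j/\log N<1-2/p$. ∎

The eigenvalues of (7) are explicit. Define the $d\times d$ matrices

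$$M_k=\tfrac1k\big[\Omega\circ\Sigma^{\circ(k-1)}+(k-1)I\big],\qquad A_k=\Sigma^{\circ k}M_k.\tag{10}$$

**Lemma 3:** The operator $\Gamma$ preserves each chaos. For $k\ge2$, the eigenvalues of $A_k$ are at least 1. Those exceeding 1 are, with multiplicity, the eigenvalues of $\Gamma$ on chaos $k$ that exceed 1. Furthermore,

$$\operatorname{tr}(A_k-I)=\tfrac1k\big[\operatorname{tr}(\Omega\,\Sigma^{\circ(2k-1)})-d\big]\le C/k,\tag{11}$$

and this trace is positive unless $\Sigma=I$.

*Proof.* The adjoint of $\partial_a$ in $L^2(P)$ is $\partial_a^*=(\Omega x)_a-\partial_a$. The function $s_a=k^{-1/2}\partial_a^*h_{k-1}(x_a)$ lies in chaos $k$. For $f$ in that chaos,

$$E[\partial_af\mid x_a]=\sqrt k\,\langle f,s_a\rangle h_{k-1}(x_a).$$

The influence function (4) of an additive polynomial vanishes. For $f\in\mathcal H_j$ in chaos $k$, we therefore get $Bf=-\sum_a\langle f,s_a^\perp\rangle h_k(x_a)$.

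Adjointness gives $\langle s_a,h_k(x_{a'})\rangle=\delta_{aa'}$. The relation $\partial_{a'}\partial_a^*=\Omega_{aa'}+\partial_a^*\partial_{a'}$ shows that the $s_a$ have Gram matrix $M_k$. The $s_a^\perp$ thus have Gram matrix $M_k-(\Sigma^{\circ k})^{-1}$. Hence the nonzero eigenvalues of $B^*B$ on this chaos are those of $\Sigma^{\circ k}M_k-I$.

Equation (11) follows from (10). Oppenheim's inequality [19] gives $\det\Sigma^{\circ n}\ge\det\Sigma$, so $\operatorname{tr}(\Omega\Sigma^{\circ n})\ge d$ by the arithmetic–geometric mean inequality. Equality forces $\Sigma^{\circ n}=\Sigma$, which for $n\ge2$ means $\Sigma=I$. ∎

For $d=2$ and correlation $\rho$, the two eigenvalues of $A_k$ are

$$\lambda_k^\pm=\frac{k-1}k(1\pm\rho^k)+\frac{1-\rho^{2k}}{k(1-\rho^2)}.\tag{12}$$

In particular $\lambda_2^+=1+\rho^2$, which is the factor noted in Section 1.1.

## 4. Distribution of the Incremental MinMI

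### 4.1. Significance Tests with General Constraints

Let $\xi_1,\xi_2,\dots$ be independent standard Gaussians.

**Theorem 3:** Assume (A) and $H_0$. Suppose that $K$ satisfies (M\*) and that $\operatorname{tr}\Gamma=N^{o(1)}$. Let $\lambda_i\ge1$ be the eigenvalues of the compression of $\Gamma$ to $\mathcal H\ominus\mathcal H'$. Then

$$d_K\Big(S_N,\sum_i\lambda_i\xi_i^2\Big)\to0.$$

If $c\equiv1$, all $\lambda_i$ equal 1. Conversely, suppose that $\mathcal T'$ is fixed and that $c\in C^2$ is not constant. Then adding to $\mathcal T'$ one suitable compactly supported $C^2$ constraint gives $S_N\Rightarrow\lambda\chi^2_1$ with $\lambda>1$.

*Proof.* Apply Theorem 1(a) to both terms of (2), which is allowed because $\|Z\|\le N^{o(1)}$ *whp*. This gives $S_N=\|(I-\Pi')Z\|^2+o_P(1)$, and Lemma 1(a) yields the law. Under independence $W_aT=ET-E[T\mid x_a]$, so $B=0$.

For the converse, let $\varrho$ be the Lebesgue density of $P$. As $P$ is not a product law, some mixed derivative, say $\partial_1\partial_2\log\varrho$, has constant nonzero sign on a box. Take $\varphi=g(x_1)g_0(x_2,\dots,x_d)$ smooth and compactly supported in this box, with $g_0\ge0$ a fixed nonzero bump. Set $T=\partial_1\partial_2\varphi/\varrho$. All its conditional means vanish, so $T=T^\perp$. Integration by parts gives

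$$\phi(x_1)E[\partial_1T\mid x_1]=g'(x_1)\int g_0\,\partial_1\partial_2\log\varrho\;dx_2\cdots dx_d.$$

Thus $W_1T\ne0$ whenever $g\ne0$, and (A) implies $BT\ne0$. Since $g$ ranges over an infinite-dimensional space, we can also arrange $T\perp\mathcal H'$. Then $\lambda=1+\|BT\|^2/\|T\|^2>1$. ∎

### 4.2. The Significance Test of the Non-Gaussian MI

The non-Gaussianity statistic and its number of degrees of freedom are

$$S_{N,j}=2N[I_N(\mathcal T_j)-I_N(\mathcal T_2)],\qquad\nu_j=\binom{j+d}d-1-dj-\binom d2.$$

For $d=2$ we recover the value $\nu_j=j(j-1)/2-1$ of PP13. List the eigenvalues of $A_3,\dots,A_j$ that exceed 1, and complete the list with ones to obtain $\lambda_1,\dots,\lambda_{\nu_j}$. Put $V_j=\sum_i\lambda_i\xi_i^2$.

**Theorem 4:** Let the data be *iid* with continuous marginals and a Gaussian copula with fixed nonsingular correlation matrix $\Sigma$. Let $j=j_N\ge4$ be even, and let $\alpha=\alpha(\max_a(\Sigma^{-1})_{aa})$ be given by (8).

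(i) If $\limsup j/\log N<\alpha$, then $d_K(S_{N,j},V_j)\to0$. In this range, $d_K(S_{N,j},\chi^2_{\nu_j})\to0$ if and only if $\Sigma=I$ or $j\to\infty$.

(ii) If $\liminf j/\log N>\alpha$, then $S_{N,j}/\nu_j\to\infty$ in probability.

Part (ii) is proved in Section 5. Write $J_j=J_{\mathcal H_j}(Z/\sqrt N)$. Since $H_0$ holds for $\mathcal T'=\mathcal T_2$, Equation (2) and Theorem 1(a) give, for every choice of $j$,

$$S_{N,j}=2NJ_j-O_P(1).\tag{13}$$

*Proof of (i).* Passing to subsequences, we may suppose that $j$ is constant or tends to infinity. For constant $j$, Theorem 3 and Lemma 3 give the limit $V_j$. It equals $\chi^2_{\nu_j}$ if $\Sigma=I$, and has a larger mean otherwise.

Now let $j\to\infty$. By (11), $\Gamma\le CI$ and $\sum_i(\lambda_i-1)=O(\log j)$. Lemmas 1 and 2 and Theorem 1(b) give $2NJ_j\le\|Z\|^2+o_P(1)$. We claim that, *whp*,

$$2NJ_j\ge\|Z\|^2-Cj^{(d-1)/2}\log^2j.\tag{14}$$

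To see this, regard $Z$ as a random polynomial in whitened coordinates. On the line through a unit vector $e$, expand

$$Z(re)=\sum_{k\le j}\zeta_k(e)h_k(r),\qquad\zeta_k(e)=\int Z(re)h_k(r)\,d\gamma(r).$$

Use the product Hermite basis in an orthonormal frame starting with $e$. Since $|h_n(0)|\le1$, the coefficient $\zeta_k(e)$ is a linear functional of $Z$ of norm at most $(j-k+1)^d$.

It is also a polynomial in $e$ of degree at most $j$. By Bernstein's inequality on great circles, $\sup_e|\zeta_k(e)|$ is at most twice the maximum over a $1/(2j)$-net, which has $O(j^{d-1})$ points. Lemma 1(b) then gives, *whp*,

$$\sup_e|\zeta_k(e)|\le C(j-k+1)^d\log j\qquad(0\le k\le j).$$

Because $\alpha\le1/2$, we can fix $\eta>0$ so that $r_0=(2+\eta)\sqrt j$ satisfies $r_0^2/4\le(1/2-\delta)\log N$. For $r\ge r_0$ and $1\le k\le j$, induction in the Hermite recurrence gives $h_k(r)\ge(1+\eta)h_{k-1}(r)>0$. Summing over $k$, we obtain

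$$Z(x)\le f_0(x):=C\log j\;h_j(|x|)\qquad(|x|\ge r_0).$$

As $j$ is even, $f_0\in\mathcal P_j$. Polar coordinates, the Cauchy–Schwarz inequality and the recurrence give

$$\|f_0\|^2\le C\log^2j\,\|t^{d-1}h_j(t)\|_{L^2(\gamma)}\le Cj^{(d-1)/2}\log^2j.$$

Put $f=Z-f_0$. It is nonpositive for $|x|\ge r_0$. For $|x|\le r_0$, *whp*,

$$|f(x)|\le Cj^{d/2}\|f\|e^{r_0^2/4}\le N^{1/2-\delta/2}.$$

Every feasible $Q$ satisfies $E_Qf-Ef=\langle Z,f\rangle/\sqrt N$. Taking $F=f/\sqrt N$ in (3) therefore gives

$$2NJ_j\ge2\langle Z,f\rangle-\exp(N^{-\delta/2})\|f\|^2=\|Z\|^2-\|f_0\|^2-o_P(1),$$

which proves (14).

Since $\nu_j\sim j^d/d!$, we conclude that $S_{N,j}=\|(I-\Pi')Z\|^2+o_P(\sqrt{\nu_j})$. Lemma 1(a) compares this squared norm with $V_j=\sum_i\xi_i^2+O_P(\log j)$. Hence $S_{N,j}$, $V_j$ and $\chi^2_{\nu_j}$, centered by $\nu_j$ and divided by $\sqrt{2\nu_j}$, all converge to $\mathcal N(0,1)$. Their mutual Kolmogorov distances tend to zero. ∎

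The test can thus be repaired throughout range (i), by taking critical values from $V_j$ evaluated at the sample correlation matrix of the $Y_l$. That matrix is consistent by Theorem 2. The weights are continuous in $\Sigma$ and the bound (11) is locally uniform, so the asymptotic level is exact.

## 5. The MinMI of Under-Sampled Data

We now prove Theorem 4(ii). Passing to subsequences, we may suppose that either $j\le\log^6N$ or $j>\log^6N$. In the first case, by (13), it suffices to show that $NJ_j\ge\delta\log^{6d+1}N$ *whp*.

### 5.1. The Bias of the Quantile Table

Let $\gamma_N$ be the uniform law on the $N$ quantiles, and let $L=\Phi^{-1}(N/(N+1))$ be the largest one. Then $L^2\sim2\log N$ and $N\phi(L)\sim L$. Put

$$s=s(t)=(t^2-L^2)/2,\qquad b_N(g)=N[\gamma_N(g)-\gamma(g)].$$

For polynomials $g$, integration by parts gives

$$b_N(g)=-\int g'\Delta\,dt,\qquad\Delta(t)=\{(N+1)\Phi(-t)\}-\Phi(-t),\tag{15}$$

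where braces denote the fractional part. The function $\Delta$ is odd almost everywhere, and $|\Delta|\le1$. For $t>L$ one has $\Delta(t)=N\Phi(-t)\le e^{-s}$, because the Mills ratio decreases.

By the decomposition (9), every feasible $Q$ satisfies

$$E_QF=E_NF-N^{-1}\sum_ab_N(F(\cdot\,e_a))\qquad(F\in\mathcal P_j).\tag{16}$$

For $F\ge0$ and $\tau>0$, inserting $-\tau F$ in (3) yields

$$NJ_j\ge\tau\Big[\sum_ab_N(F(\cdot\,e_a))-N(E_NF-EF)\Big]-NE\min(\tau F,\tau^2F^2).\tag{17}$$

We therefore look for nonnegative polynomials with positive bias. The next lemma, proved in Appendix 1, supplies them.

**Lemma 4:** Let $H=H_N\ge0$ be even polynomials of degree $O(\log N)$ with $H(L)=1$. Suppose that, for fixed $\kappa\in(0,1)$ and $\delta>0$, all zeros of $H$ lie in $[-\kappa L,\kappa L]$ and $H\le N^{-\delta}$ on that interval. Suppose also that $\beta_N=H'(L)/L\to\beta\in(0,1)$. Then $H\le e^{\beta_Ns}$ for $|t|\ge\kappa L$, and there is a fixed real polynomial $\pi$ such that $b_N(H\pi(s)^2)\to b>0$.

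The main factor of $H$ is chosen as follows. Given constants $0<\alpha_0<q^2$, set

$$n=\lfloor\tfrac12\alpha_0\log N\rfloor,\qquad H_1(t)=h_n(qt)^2/h_n(qL)^2.$$

Define $w\in(0,1)$ by $4q^2w=\alpha_0(1+w)^2$, and put $\beta_1=2q^2w/(1+w)=\alpha_0(1+w)/2$. The Plancherel–Rotach and Mehler formulas give

$$h_n(qL)^4=N^{\alpha_0\log(1/w)+2\beta_1+o(1)},\qquad H_1(t)\le N^{o(1)}e^{\beta_1s}\quad\text{uniformly in }t.\tag{18}$$

For any fixed $\kappa\in(\sqrt{\alpha_0}/q,1)$, the zeros of $H_1$ eventually lie in $[-\kappa L,\kappa L]$, and $H_1\le N^{-\delta}$ there.

We also have $H_1'(L)/L\to\beta_1$. Indeed, factorizing $H_1$ over its zeros gives $\log H_1=sH_1'(L)/L+O(s^2/\log N)$ for $|s|\le\varepsilon\log N$ and small $\varepsilon$. Compare this with (18) at $s=\pm\varepsilon\log N$, and let $\varepsilon\to0$.

### 5.2. Dependent Variables

Suppose that $\omega=\Omega_{11}>1$, relabeling coordinates if necessary. Choose $\alpha<\alpha_0<\min(1/2,\liminf j/\log N)$ and $q^2=\omega/2$. Lemma 4 applies to $H=(t/L)^2H_1$. With its polynomial $\pi$, set

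$$F(x)=(x_1/L)^2H_1(t)\,\pi(s(t))^2,\qquad t=(\Omega x)_1/\omega.$$

This polynomial is nonnegative and has degree $\alpha_0\log N+O(1)\le j$. It equals $H\pi(s)^2$ on the first axis and vanishes on the others. The sum of biases in (17) thus tends to $b>0$.

Under $P$ we have $qt=\xi/\sqrt2$ with $\xi$ standard Gaussian. The bound $h_n(v)^2\le e^{v^2/2}$ gives $\mathbb Eh_n(\xi/\sqrt2)^4\le\sqrt2$. Multiplication by a coordinate has norm $O(\sqrt{\log N})$ on polynomials of degree $O(\log N)$, so the remaining factors of $F$ cost $N^{o(1)}$. By (18),

$$\|F\|^2\le N^{-\alpha_0\log(1/w)-2\omega w/(1+w)+o(1)}\le N^{-1-2\delta}.$$

The last inequality holds because $\alpha_0>\alpha(\omega)$ in (8).

As $\alpha_0<1/2$, Lemma 2 and Theorem 2 show that $\mathcal R_N(F/\|F\|)=o_P(1)$. The Poincaré inequality gives $\|\psi_F\|\le C\sqrt{\log N}\,\|F\|$. Therefore

$$N(E_NF-EF)=O_P(\sqrt{N\log N}\,\|F\|)=o_P(1).$$

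Taking $\tau=N^\delta$ in (17) gives $NJ_j\ge bN^\delta/2-1$ *whp*, as required.

### 5.3. Independent Variables

Let $\Sigma=I$, so that $\alpha=1/2$. Put $A=6d+1$ and $r=1+1/(8A)$. Choose $1/2<\alpha_0<\min(1,\liminf j/\log N)$. Take $q^2>\alpha_0$ so close to $\alpha_0$ that $\beta_1>1/2$, and fix $\beta\in(\max(\beta_1,1/r),1)$.

We first raise the logarithmic slope of $H_1$ at $L$. Choose $0<\varepsilon<\beta-\beta_1$ with $\alpha_0+2\varepsilon<\liminf j/\log N$. Define $\vartheta>0$ by $\varepsilon\coth\vartheta=\beta-\beta_1$. With $\mathrm{Ch}_k$ the Chebyshev polynomials and $n'=\lfloor\varepsilon\log N\rfloor$, let

$$H_2(t)=\mathrm{Ch}_{n'}(t\cosh\vartheta/L)^2/\mathrm{Ch}_{n'}(\cosh\vartheta)^2.$$

Then $H_2\le1$ on $[-L,L]$, its zeros satisfy $|t|\le L/\cosh\vartheta$, and $H_2'(L)/L\to\beta-\beta_1$. Lemma 4 applies to $H=(t/L)^2H_1H_2$ and produces $g=H\pi(s)^2$ with $b_N(g)\to b>0$. Moreover,

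$$g\le N^{o(1)}e^{\beta_1s}\quad(|t|\le\kappa L),\qquad g\le e^{\beta_Ns}\pi(s)^2\quad(|t|\ge\kappa L).$$

We have $N\phi(t)\le CLe^{-s}$ and $|s|\ge L\,\big||t|-L\big|/2$. Hence $N\int_{|t|\le L}e^{vs}d\gamma=O(1)$ for fixed $v>1$, and $N\int_{|t|>L}e^{vs}d\gamma=O(1)$ for fixed $v<1$. The first estimate also holds for $\gamma_N$, by comparing each atom other than $\pm L$ with the adjacent outer quantile cell. Since $2\beta_1>1$ and $r\beta>1>\beta$, it follows that

$$N\int_{|t|\le\kappa L}g^2d\gamma=O(N^{-\delta}),\qquad N\int_{\kappa L<|t|\le L}g^rd\gamma+N\int_{|t|>L}g\,d\gamma+N\gamma_N(g^2)=O(1).\tag{19}$$

Next we localize near the first axis. For odd $k\sim\log^{3/4}N$, define the polynomial

$$\chi(t)=\Big(\frac{\mathrm{Ch}_k(t/3L)}{kt/3L}\Big)^2.$$

It satisfies $\chi(0)=1$ and $\chi\le\min(1,(3L/kt)^2)$ on $[-3L,3L]$. Outside that interval it increases with $|t|$ and is at most $(2|t|/3L)^{2k}$. As $k=o(L^2)$, the $\gamma$-integral of $\chi+\chi^2$ over $|t|>3L$ is $O(N^{-2})$. These bounds and (15) give

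$$\gamma(\chi^v)=O(\log^{-1/4}N)\quad(1\le v\le2),\qquad b_N(\chi)=O(k),\qquad\gamma_N(\chi^2)\le\gamma_N(\chi)\to0.\tag{20}$$

Take $F=g(x_1)\chi(x_2)\in\mathcal P_j$. Since $g(0)=0$, the sum of biases in (17) is $b_N(g)$. The ranks in the first two coordinates are paired by a uniform permutation. Thus $N(E_NF-EF)$ has mean

$$b_N(g)\gamma(\chi)+\gamma_N(g)b_N(\chi)$$

and variance at most $2N\gamma_N(g^2)\gamma_N(\chi^2)$. Both tend to zero by (19) and (20), since $\gamma_N(g)=O(N^{-1/2})$.

Finally let $\tau=\log^AN$. On the three ranges of $x_1$ in (19), bound $\min(\tau F,\tau^2F^2)$ by $(\tau F)^2$, $(\tau F)^r$ and $\tau F$ respectively. This gives

$$NE\min(\tau F,\tau^2F^2)\le C(\tau^2N^{-\delta}+\tau^r+\tau)\log^{-1/4}N=o(\tau).$$

By (17), $NJ_j\ge\frac b2\log^AN$ *whp*, as required.

### 5.4. Very High Orders

Let $j>\log^6N$, with $\Sigma$ arbitrary. We show that *whp* no law is feasible. Put $x_0=Le_1$, $\varepsilon=1/\log N$, $R=\log^3N$ and $n=\lceil\log^{11/2}N\rceil$. Consider the nonnegative polynomial

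$$F(x)=\frac{\mathrm{Ch}_n\big(1+(\varepsilon^2-|x-x_0|^2)/R^2\big)^2}{\mathrm{Ch}_n(1+\varepsilon^2/R^2)^2}\in\mathcal P_j.$$

Its denominator is at least $e^{2n\varepsilon/R}/4\ge N^2$ for large $N$. Hence $F\le F(x_0)=1$ for $|x-x_0|\le\varepsilon$, and $F\le N^{-2}$ for $\varepsilon\le|x-x_0|\le R$. At axis points $te_a$ farther than $R$ from $x_0$,

$$F\le N^{-2}(8t^2/R^2)^{2n}\le N^{-2}e^{t^2/4},$$

because $n=o(R^2)$. It follows that

$$\sum_a\gamma(F(\cdot\,e_a))\le2\varepsilon\phi(L-\varepsilon)+O(N^{-2})=o(1/N),\qquad\sum_a\gamma_N(F(\cdot\,e_a))\ge1/N.$$

Every $Y_l$ lies within distance $R$ of $x_0$. The gap between the two largest quantiles is asymptotic to $(\log2)/L$. So a point $Y_l$ within $\varepsilon$ of $x_0$ must have the top rank in coordinate 1, and on $\mathcal E_N$ it must also have $|X_{l2}|\le2\varepsilon$.

Given all first coordinates, this $X_{l2}$ is Gaussian with variance $1-\Sigma_{12}^2>0$, so the last event has probability $O(\varepsilon)$. Thus $E_NF\le N^{-2}$ *whp*. Equation (16) would then give $E_QF<0$, which is impossible. Hence $S_{N,j}=\infty$ *whp*, and Theorem 4 is proved. ∎

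## 6. Discussion and Conclusions

Under a Gaussian copula, the Chi-Squared non-Gaussianity test has three regimes. At a fixed order it is asymptotically exact under independence and rejects too often otherwise. At growing orders below the threshold it becomes exact for every nonsingular $\Sigma$, because the excess weight $O(\log j)$ is small compared with $\sqrt{\nu_j}$. Above the threshold its rejection probability tends to one.

On the exponential scale, order $j$ therefore requires $e^{j/\alpha}$ observations. For two variables, (8) gives $1/\alpha=2$ at $\rho=0$, and approximately $2.44$, $2.89$ and $4.93$ at $|\rho|=0.3$, $0.5$ and $0.9$.

PP13 also uses a relaxed MinMI, in which only the first $j$ marginal moments are preset to their Gaussian values. Relaxation can only decrease $J_j$, while the lower bounds of Sections 4.2 and 5 use only polynomials of degree at most $j$. So Theorem 4(ii), and Theorem 4(i) for $j\to\infty$, hold for the relaxed statistic as well.

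We have not treated the critical case $j/\log N\to\alpha$, the relaxed statistic at fixed order, or numerical implementations on a truncated domain. The obstruction of Section 5 comes from presetting the marginals. If the marginal moments of the quantile table are imposed instead, the bias term in (16) disappears, and we do not know the largest admissible order.

## Appendix 1

### Proof of Theorem 1

*Step 1: restoring the marginals.* Let $|g|\le\eta_0\le1/2$ and $m_a=E[g\mid x_a]$, and suppose that $\sum_a\gamma(|m_a|)\le\tau\le1/2$. We construct $Q\in\mathcal Q$ such that, for $r>1$,

$$D(Q\|P)\le\frac{\|g\|^2}{2(1-\eta_0)}+C\tau\log\frac1\tau,\qquad\|z(Q)-\Pi_{\mathcal H}g\|\le C\|K_0\|_{r,*}\tau^{1-1/r}.\tag{A1}$$

The construction adapts the rounding procedure of Altschuler, Weed and Rigollet [20].

Set $\mu=(1+g)P$ and $\mu'=\mu/\prod_a(1+m_a^+(x_a))$. Each marginal $\mu_a'$ is at most $\gamma$. The measure $R^-=\mu-\mu'$ is at most $2P$ and has mass at most $\tau$. The deficits $\gamma-\mu_a'$ have a common mass $t\le2\tau$. Put $R^+=t^{1-d}\bigotimes_a(\gamma-\mu_a')$, or zero if $t=0$. Then $Q=\mu'+R^+\in\mathcal Q$. Hölder's inequality applied to $\int K_0\,d(R^++R^-)$ gives the second bound in (A1).

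For the first, let $\varphi(v)=v\log v-v+1$, $v=d\mu'/dP$ and $v_+=dR^+/dP\le t^{1-d}/c$. Both $v$ and $1+g$ lie in $[2^{-d-1},3/2]$, where $\varphi$ is Lipschitz. By convexity,

$$\varphi(v+v_+)\le\varphi(1+g)+C(1+g-v)+v_+\log\big(t^{1-d}(2+1/c)\big).$$

Here $\varphi(1+g)\le g^2/(2(1-\eta_0))$. Jensen's inequality and (A) give

$$\int\log(2+1/c)\,dR^+\le\frac t\theta\log\big(t^{-1}E_Q(2+1/c)^\theta\big)\le Ct\log(e/t).$$

Integrating the pointwise bound with respect to $P$ proves (A1).

*Step 2: truncation.* Decreasing $\varepsilon$, we may assume that (M) or (M\*) holds with constant 1. Put $\eta=N^{-\varepsilon/2}$. For $y\in\mathcal H$ with $\|y\|\le N^{-1/2+\varepsilon/2}$, let $g_0=y1\{|y|\le\eta\}$. Then $\|y\|_p^p\le\eta^p/N$, and in case (a) the same holds for $\|y\|_{p,*}^p$. Consequently,

$$\|y-g_0\|\le\eta/\sqrt N,\qquad\text{and in case (a)}\quad\sup_{Q\in\mathcal Q}E_Q|y-g_0|\le\eta/N.\tag{A2}$$

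In case (a), apply Step 1 with $g=g_0$, $\tau=d\eta/N$ and $r=p$. This is allowed because $y$ has zero conditional means.

In case (b), we first show that $\|g_0^\perp\|_{r'}\le C_{r'}\eta$ for every finite $r'\ge2$. Write $g_0-g_0^\perp=Eg_0+\sum_af_a(x_a)$ with centered $f_a$. Conditioning on each coordinate gives $f+Uf=\tilde m$, where

$$\tilde m_a=E[g_0\mid x_a]-Eg_0,\qquad(Uf)_a=\sum_{a'\ne a}E[f_{a'}\mid x_a].$$

Thus $f=\sum_{i<n}(-U)^i\tilde m+(-U)^nf$, and the first sum is bounded by $C_n\eta$. The entries of $U^n$ are finite sums of Mehler operators with parameters of modulus at most $\max_{a\ne a'}|\Sigma_{aa'}|^n$. By Nelson's theorem [21], the Mehler operator with parameter $\rho$ is a contraction from $L^2(\gamma)$ to $L^{r'}(\gamma)$ when $\rho^2(r'-1)\le1$. Since (A) gives $\|f_a\|\le C\eta$, a large fixed $n$ proves the assertion.

Now take $g=g_0^\perp1\{|g_0^\perp|\le\sqrt\eta\}$. As $r'$ is arbitrary, $\|g-g_0^\perp\|$ decays faster than every power of $N$. Apply Step 1 with $\tau=d\|g-g_0^\perp\|$ and $r=2$, noting that $\|g\|\le\|y\|$ and $\|g_0^\perp-y\|\le\|g_0-y\|$.

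In both cases we obtain $Q_y\in\mathcal Q$ with

$$\|z(Q_y)-y\|<\frac{C_1\eta}{\sqrt N},\qquad2ND(Q_y\|P)\le\frac{N\|y\|^2}{1-\sqrt\eta}+C\eta\log N.\tag{A3}$$

*Step 3: matching the moments exactly.* Let $\|z\|\le N^{\varepsilon/10}$. Consider the convex set

$$\mathcal S=\Big\{\sqrt Nz(Q):Q\in\mathcal Q,\ 2ND(Q\|P)\le\frac{(\|z\|+C_1\eta)^2}{1-\sqrt\eta}+C\eta\log N\Big\}.$$

If $z\notin\mathcal S$, some unit vector $e$ satisfies $\langle e,z'-z\rangle\le0$ for all $z'\in\mathcal S$. This contradicts (A3) for $y=(z+C_1\eta e)/\sqrt N$. Hence $2NJ_{\mathcal H}(z/\sqrt N)\le\|z\|^2+o(1)$ in both cases.

*Step 4: the lower bound in case (a).* If $z(Q)=y=z/\sqrt N$, then $E_Qy=\|y\|^2$ and $Ey=0$. Inequality (3) with $F=g_0$, together with (A2), gives

$$2ND(Q\|P)\ge(2-e^\eta)\|z\|^2-4\eta=\|z\|^2-o(1).\qquad∎$$

### Proof of Lemma 4

As a function of $s$, we have $H=\prod_i(1+s/\sigma_i)$, where $\sigma_i\ge(1-\kappa^2)L^2/2$ and $\sum_i1/\sigma_i=\beta_N$. For $|t|\ge\kappa L$ all factors are nonnegative, so

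$$0\le H\le e^{\beta_Ns},\qquad0\le\partial_sH\le\beta_Ne^{\beta_Ns+1}.$$

For fixed $s$, $H\to e^{\beta s}$ and $\partial_sH\to\beta e^{\beta s}$. On the positive half-line $(N+1)\Phi(-t)\to e^{-s}$, so $\Delta\to\{e^{-s}\}$ for almost every $s$.

Let $g=H\pi(s)^2$ with $\pi$ any fixed real polynomial. The total variation of $g$ on $[-\kappa L,\kappa L]$ is at most its degree times its supremum there, and so tends to zero. Elsewhere we use dominated convergence in (15), with $|\Delta|\le\min(1,e^{-s})$ and $0<\beta<1$. This gives

$$b_N(g)\to-2\mathcal L(\pi^2),\qquad\mathcal L(f)=\int_{\mathbb R}(e^{\beta s}f(s))'\,\{e^{-s}\}\,ds.$$

It remains to find $\pi$ with $\mathcal L(\pi^2)<0$. Suppose there is none. By Hamburger's theorem [22], a linear functional on polynomials that is nonnegative on squares is integration against a positive measure $\mu$. Since $|\mathcal L(s^n)|\le C^{n+1}n!$, we can sum the exponential series and obtain, for small real $z$,

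$$\int e^{zs}d\mu(s)=(\beta+z)\int e^{(\beta+z)s}\{e^{-s}\}\,ds.$$

By Tonelli's theorem, the left side also equals $(\beta+z)\int e^{(\beta+z)s}G(s)\,ds$, where $G(s)=\int_{(s,\infty)}e^{-\beta v}d\mu(v)$. Uniqueness of two-sided Laplace transforms gives $G(s)=\{e^{-s}\}$ almost everywhere. This is impossible, because $G$ is nonincreasing while $\{e^{-s}\}$ jumps from 0 to 1 at $s=0$. ∎
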